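\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\bbet}{\boldsymbol{\beta}}
\newcommand{\hbbet}{\boldsymbol{\hat{\beta}}}
\newcommand{\bbbet}{\boldsymbol{\bar{\beta}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf A Short Proof of the Breakdown Point of\\ Robust Multi-Model Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Multi-Model Subset Selection (RMSS) fits an ensemble of sparse regression models, each on at least $h$ of the $n$ available observations. Christidis and Cohen Freue showed that these models, and the single-model Robust Best Subset Selection (RBSS) estimator, have finite-sample breakdown point $(n-h+1)/n$. We give a short proof that treats both estimators at once. The lower bound comes from inverting one square submatrix of the design, and the upper bound from the residual of one outlier. The argument needs weaker hypotheses than the original theorem and also gives the breakdown point of the averaged ensemble. The appendix contains the complete proof, which relies on no earlier result.
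\end{abstract}

\section{Introduction}

High-dimensional regression data often contain both irrelevant predictors and unreliable observations. A natural remedy is to let the fitting criterion discard some of each, by limiting the number of nonzero coefficients and trimming the largest residuals. The RBSS estimator of \citet{thompson} does this for one model. The RMSS estimator of \citet{ccf} does it for several models at once, while limiting how many of them may use the same predictor.

The main theorem of \citet{ccf} gives the exact number of observations that must be replaced before the fitted coefficients can become arbitrarily large. Their proof, the only one known to us, bounds the distance between the clean fit and the contaminated fit by a geometric construction. It then establishes breakdown by contradiction, using a two-parameter family of outliers. Both steps are carried out for RBSS and again for RMSS.

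In this article, we derive the theorem from a single inequality: the loss of any one fitted model is at most the total loss of any feasible ensemble. Comparison with the zero ensemble bounds the coefficients directly, with no reference to the clean fit. Comparison with an ensemble of one-predictor models shows that outliers at $\bx=(s,\dots,s)^T$, $y=s^2$ force the coefficients of a fitted model to sum to $s+O(1)$.

Section~\ref{sec:lit} reviews earlier work and identifies the ideas that we borrow. Section~\ref{sec:rmss} defines the estimators. Section~\ref{sec:bp} states the theorem and compares it with the original. Section~\ref{sec:summary} concludes, and the proof is in the Appendix.

\section{Literature Review}\label{sec:lit}

We consider linear regression without an intercept. The sample $\bZ=(\bX,\by)$ consists of a design matrix $\bX\in\mathbb{R}^{n\times p}$ with rows $\bx_i^T$ and a response vector $\by\in\mathbb{R}^n$, where $p$ may exceed $n$. We write $\norm{\cdot}_0$ for the number of nonzero entries of a vector, and $\norm{\cdot}_2$ for the Euclidean norm and the associated operator norm.

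\subsection{Single-Model Methods}

The least trimmed squares (LTS) estimator of \citet{rousseeuw} minimizes the sum of the $h$ smallest squared residuals. The classical proof of its breakdown point intersects two regression hyperplanes, projects the intersection onto the predictor space, and counts the design points near the projection \citep{rl}.

A second approach is the $d$-fullness technique of \citet{vandev}, developed by \citet{vn} and \citet{mn}. It yields lower bounds for trimmed estimators whenever bounded losses at any $d$ clean observations confine the parameter to a compact set. Our lower bound is an explicit instance of this principle, with $d$ equal to the permitted model size. We check it directly, so none of the general theory is needed.

\citet{alfons} obtained the breakdown point $(n-h+1)/n$ for LTS with an $\ell_1$ penalty. Two ideas in our proof come from their work: comparison with the zero vector, and the use of identical leverage points that a one-predictor model fits exactly. In their lower bound the penalty controls the coefficients, whereas here the design must do so. For $\ell_0$ constraints, \citet{thompson} found the breakdown point of the optimal objective value of RBSS, and \citet{insolia} studied breakdown in a mixed-integer formulation with additional constraints on the coefficients.

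\subsection{Ensemble Methods}

\citet{ccf} introduced RMSS and gave the breakdown point of the RBSS and RMSS coefficients. For the lower bound, they apply the LTS construction on the union of the supports of two fits, which can be twice as large as a single model. For the upper bound, they extend the example of \citet{alfons} by giving the outliers equal coordinates and assigning one predictor to each competing model. We keep this configuration, but reduce it to one parameter and replace the argument by contradiction with a direct estimate.

\section{Robust Multi-Model Subset Selection}\label{sec:rmss}

Fix integers $G\ge1$, $1\le u\le G$, $1\le t\le p$ and $1\le h\le n$. An ensemble consists of $G$ models, each given by a coefficient vector $\bbet^g\in\mathbb{R}^p$ and a set of retained observations $\cI^g\subseteq\{1,\dots,n\}$. RMSS is defined by the problem
\begin{equation}\label{eq:rmss}
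\min\ \sum_{g=1}^G\sum_{i\in\cI^g}\bigl(y_i-\bx_i^T\bbet^g\bigr)^2
\quad\text{subject to}\quad
\begin{cases}
\norm{\bbet^g}_0\le t, & 1\le g\le G,\\
|\{g:\beta^g_j\ne0\}|\le u, & 1\le j\le p,\\
|\cI^g|\ge h, & 1\le g\le G.
\end{cases}
\end{equation}
A solution exists for every sample: there are finitely many choices of supports and retained sets, and each choice leaves a least squares problem. We denote a solution by $(\hbbet^g,\hat{\cI}^g)_{g=1}^G$. Predictions are made with the average $\bbbet=G^{-1}\sum_{g}\hbbet^g$. The RBSS estimator $\hbbet$ is the case $G=u=1$.

\section{Finite-Sample Breakdown Point}\label{sec:bp}

We measure robustness by the replacement breakdown point of \citet{dh}.

\begin{definition}\label{def:bp}
(Finite-Sample Breakdown Point) For an estimator $T$ computed from a solution of \eqref{eq:rmss}, let
\[
\varepsilon^*(T;\bZ)=\frac1n\min\bigl\{m\in\{1,\dots,n\}:\ \sup\norm{T}_2=\infty\bigr\}.
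\]
The supremum runs over all samples that agree with $\bZ$ outside a set of $m$ rows, and over all solutions of \eqref{eq:rmss} for those samples.
\end{definition}

Solutions need not be unique, since the models can always be relabeled. One may prefer to fix a selection rule that returns one solution for each sample, and the theorem covers this reading as well.

\begin{theorem}\label{thm}
(Breakdown Point of RBSS and RMSS) Suppose that every $t\times t$ submatrix of $\bX$ is invertible and that $(n+t)/2\le h\le n$. Then:
\begin{enumerate}
\item[(I)] The RBSS estimator satisfies $\varepsilon^*(\hbbet;\bZ)=(n-h+1)/n$.
\item[(II)] Each RMSS model satisfies $\varepsilon^*(\hbbet^g;\bZ)=(n-h+1)/n$, $1\le g\le G$.
\item[(III)] The RMSS average satisfies $\varepsilon^*(\bbbet;\bZ)=(n-h+1)/n$.
\end{enumerate}
Parts (I) and (III) also hold under every selection rule, and so does part (II) when $G\le pu$.
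\end{theorem}

Parts (I) and (II) contain Theorem~1 of \citet{ccf}. That theorem assumes $p>1$, $2t\le n$ and $\lfloor(n+k+1)/2\rfloor\le h\le n$, together with general position of the rows of every $k$-column submatrix of $\bX$, for $t\le k\le\min\{2t,p\}$. General position means that any $k$ of these rows are linearly independent, so the case $k=t$ is our assumption on $\bX$. Moreover, $\lfloor(n+k+1)/2\rfloor\ge(n+t)/2$ for every $k\ge t$, so our assumption on $h$ holds whichever $k$ is intended. We need no condition on more than $t$ columns because we never subtract one fit from another.

The original upper bound is written out for $G<p$, where it contradicts the simultaneous boundedness of all the models, and is outlined for $G\ge p$. Our proof covers every $G$ and controls each model separately. It also shows that the models cannot cancel in the average, which gives part (III).

The restriction $G\le pu$ in the last sentence of the theorem cannot be removed. A feasible ensemble has at most $pu$ nonzero coefficients in total. If $G>pu$, some model is therefore zero, and a rule that lists the zero models last returns $\hbbet^G=\mathbf{0}$ for every sample.

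\section{Summary and Future Works}\label{sec:summary}

The breakdown point of RBSS and RMSS rests on two counts. With at most $n-h$ outliers, every model retains at least $t$ clean observations, and these bound its coefficients. With $n-h+1$ outliers, every model retains an outlier, and a distant one forces the coefficients to diverge. Like the original theorem, our result concerns global solutions of \eqref{eq:rmss} with fixed tuning constants. It would be useful to have corresponding guarantees for the local solutions computed in practice, and for constants chosen by cross-validation.

\section*{Appendix: Finite-Sample Breakdown Point}

\paragraph{Notation.}
Let $\bX_{R,K}$ be the submatrix of $\bX$ with rows in $R$ and columns in $K$, and denote subvectors in the same way. Let $\be_1,\dots,\be_p$ be the standard basis of $\mathbb{R}^p$ and let $\bone=(1,\dots,1)^T\in\mathbb{R}^p$. The constants
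\[
\kappa=\max_{|R|=|K|=t}\norm{\bX_{R,K}^{-1}}_2,
\qquad
M=\max_{i,j}\bigl(|y_i|+|x_{ij}|\bigr)
\]
are finite and do not depend on the contamination.

\paragraph{Proof of Theorem~\ref{thm}.}
Part (I) is the case $G=u=1$ of part (II), so we work with \eqref{eq:rmss} throughout. Let $(\hbbet^g,\hat{\cI}^g)_{g=1}^G$ be any solution for a contaminated sample $(\tilde{\bx}_i,\tilde y_i)_{i=1}^n$. Since the terms of the objective are nonnegative, every feasible competitor $(\bbet^l,\cI^l)_{l=1}^G$ satisfies
\begin{equation}\label{eq:key}
\sum_{i\in\hat{\cI}^g}\bigl(\tilde y_i-\tilde{\bx}_i^T\hbbet^g\bigr)^2
\ \le\
\sum_{l=1}^G\sum_{i\in\cI^l}\bigl(\tilde y_i-\tilde{\bx}_i^T\bbet^l\bigr)^2,
\qquad 1\le g\le G.
\tag{A.1}
\end{equation}

\medskip
\noindent\textbf{Lower bound.}
Suppose that at most $n-h$ rows are replaced, and call the others clean. Let every model of the competitor be zero and retain exactly the clean rows. This is feasible, and the right side of \eqref{eq:key} is at most $G\norm{\by}_2^2$.

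Fix $g$. The set $\hat{\cI}^g$ contains at least $h-(n-h)\ge t$ clean rows. Let $R$ consist of $t$ of them, and let $K$ be a set of $t$ columns containing the support of $\hbbet^g$. By \eqref{eq:key}, the residual vector $\br=\by_R-\bX_{R,K}\hbbet^g_K$ satisfies $\norm{\br}_2\le\sqrt G\,\norm{\by}_2$. Hence
\[
\norm{\hbbet^g}_2=\norm{\bX_{R,K}^{-1}(\by_R-\br)}_2\le\kappa\,(1+\sqrt G)\,\norm{\by}_2 .
\]
Thus all the models, and therefore their average, are bounded uniformly over the contaminated samples and their solutions.

\medskip
\noindent\textbf{Upper bound.}
For $s\ge1$, replace $n-h+1$ rows by the outlier $\tilde{\bx}=s\bone$, $\tilde y=s^2$.

Suppose first that $G\le pu$. Choose predictors $j_1,\dots,j_G$, using none more than $u$ times, and let model $l$ of the competitor be $\bbet^l=s\be_{j_l}$ with all $n$ rows retained. This is feasible. Its residuals vanish at the outliers and are at most $Ms$ in absolute value at the clean rows. The right side of \eqref{eq:key} is therefore at most $C^2s^2$, where $C=M\sqrt{Gn}$.

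Only $h-1$ rows are clean, so every $\hat{\cI}^g$ contains an outlier. By \eqref{eq:key}, its residual satisfies $|s^2-s\,\bone^T\hbbet^g|\le Cs$, that is,
\begin{equation}\label{eq:up}
|\bone^T\hbbet^g-s|\le C,\qquad 1\le g\le G.
\tag{A.2}
\end{equation}
As $s\to\infty$, the coefficient sum of every model and of the average tends to infinity, and hence so do their norms. This holds whichever solution is selected.

If $G>pu$, the solution contains at least $G-pu$ zero models, since it has at most $pu$ nonzero coefficients. Delete $G-pu$ of these models. What remains solves \eqref{eq:rmss} with $pu$ models: a better feasible ensemble of that size, together with the deleted models, would be feasible and would improve on the solution. So the estimate in \eqref{eq:up} holds for the remaining $pu$ models. It follows that $\bone^T\bbbet\ge(pu/G)(s-C)\to\infty$, whichever solution is selected. Finally, relabeling the models of a solution gives another solution, so any prescribed label $g$ can be given to a model satisfying \eqref{eq:up}. This proves part (II) under Definition~\ref{def:bp} for $G>pu$ as well. \hfill$\square$

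\end{document}
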